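# A One-Step Proof of the Gilbert–Varshamov Bound for Unequal Error Protection Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao et al. proved that every subset of $\mathbb F_2^n$ larger than an explicit threshold contains an unequal error protection (UEP) code with prescribed message sizes and prescribed lower bounds on its distances. We replace their induction on the number of protection levels by a single count. The count also shows that every partial code in such a subset can be completed. We then recover their two-level intersection bound and, under their entropy condition, their rate gain over time-sharing codes of Gilbert–Varshamov size.

**Index Terms:** Unequal error protection, GV bound, time-sharing.

## I. Introduction

### A. Unequal Error Protection

When several messages share one block, some may need more protection than others. Time-sharing (TS) gives each message its own coordinates, whereas a general UEP code encodes them jointly.

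Linear UEP codes go back to Masnick and Wolf [1]. Dunning and Robbins [2] studied the protection of individual information symbols, and Bassalygo et al. [3] bounded the rates of codes for two message sets. Yao et al. [4] extended the Gilbert–Varshamov (GV) bound [5], [6] to any number of protection levels, with the codewords confined to an arbitrary set $W$. This is their main theorem [4, Theorem 3.1]. Their proof, the only one we know of in the literature, constructs the code recursively, one level at a time.

A related line of work prescribes a distance for each pair of messages. Lenz et al. [7] adapted Gilbert's greedy choice to such requirements in the whole space. Their bound involves an ordering of the messages and a maximum of partial sums of ball volumes. Rajput, Mahak and Lalitha [8] describe multi-level protection by assigning to each pair the strongest level that separates it.

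This note proves the main theorem of [4] from one observation: *its threshold is the total volume that all the other messages can forbid to any one message.* The codewords can therefore be chosen in any order, and the recursion is unnecessary. The greedy step itself is that of [5] and [7], and the two-level case of our count appears in the random linear code argument of [4, Appendix A]. Our contribution is the resulting direct proof, together with the completion property it gives. We do not improve the numerical bounds of [4] or treat its enlargement bound.

We write $d_H$ for the Hamming distance between words or sets, and $x_1^m$ for $(x_1,\dots,x_m)$. The ball $\mathrm{Ball}(x,r)\subset\mathbb F_2^n$ has $V(n,r)=\sum_{k\le r}\binom nk$ points. Two balls of radius $r$ whose centers are at distance $d$ share $T(n,d,r)$ points. The binary entropy function is $h$.

Section II gives the definitions. Section III proves the main theorem and two consequences. Section IV treats time-sharing, and Section V concludes.

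## II. Preliminaries

Fix nonempty sets $\mathcal A_1,\dots,\mathcal A_m$ of sizes $A_1,\dots,A_m$, and positive integers $d_1,\dots,d_m$. A *message* is an element of $\mathcal M=\mathcal A_1\times\dots\times\mathcal A_m$.

**Definition 2.1.** A *partial code* in $W\subset\mathbb F_2^n$ is a map $C$ from a subset of $\mathcal M$ to $W$ such that, for all $a,b$ in its domain and all $k$,

$$a_k\ne b_k\quad\Longrightarrow\quad d_H(C(a),C(b))\ge d_k. \tag{1}$$

If its domain is all of $\mathcal M$, it is an $(A_1^m,d_1^m)$ *UEP code*. For $m=2$, with sizes $A,B$ and distances $d_A\ge d_B$, we call it an $(n,A,B,d_A,d_B)$-UEP code.

**Remark 2.1.** The definition in [4] is worded with $d_k$ equal to the minimum distance at level $k$, but the proof there establishes (1). That is the only possible reading of the theorem for arbitrary $W$. Indeed, $W=\{00,11\}$ meets its hypothesis for $m=1$, $A_1=2$, $d_1=1$, and has no pair at distance exactly $1$. Corollary 3.1 obtains equality for connected $W$, including $W=\mathbb F_2^n$.

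## III. Main Results

Section III-A contains the entire proof of the main theorem and uses no earlier result. Sections III-B and III-C are applications.

### A. GV Bound for UEP Codes

**Theorem 3.1.** Let $d_1\ge\dots\ge d_m$, and let $W\subset\mathbb F_2^n$ satisfy

$$|W|>S:=\sum_{i=1}^m (A_i-1)\Big(\prod_{j>i}A_j\Big)V(n,d_i-1). \tag{2}$$

Then $W$ contains an $(A_1^m,d_1^m)$ UEP code. In fact, every partial code in $W$ extends to a UEP code in $W$.

**Proof:** It suffices to extend any partial code $C$, possibly empty, to one more message $a$. Exactly $(A_i-1)\prod_{j>i}A_j$ messages $b$ first differ from $a$ in position $i$. For each $i$ and each such $b$ already encoded, discard $\mathrm{Ball}(C(b),d_i-1)$. At most $S$ words are discarded, so some word of $W$ remains. Take it as $C(a)$. If $b$ is as above and $a_k\ne b_k$, then $k\ge i$, so $d_H(C(a),C(b))\ge d_i\ge d_k$. ∎

**Remark 3.1.** The first assertion is [4, Theorem 3.1]. The proof there is an induction on $m$, with the GV bound inside $W$ as its base case. Each step splits the messages into two parts and encodes one part greedily at distance $d_1$. It then shows that enough of $W$ is left for $m-1$ levels, encodes the other part recursively, and merges the two codes.

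The proof above needs only the greedy choice. The radius of a ball is now determined by a *pair* of messages, and the resulting total $S$ is the same for every $a$. This also removes the ordering and the maximum that occur in the general bound of [7].

### B. Exact Distances on Connected Sets

As in [4], a set $D\subset\mathbb F_2^n$ is *connected* if any two of its words are joined by a path in $D$ that changes one bit at a time. The next lemma is the idea behind [4, Proposition 3.2].

**Lemma 3.1.** Let $D$ be connected, let $d\ge1$ be an integer, and let $\emptyset\ne X\subset D$ satisfy $|X|\,V(n,d-1)<|D|$. Then some $w\in D$ has $d_H(w,X)=d$.

**Proof:** The function $d_H(\cdot,X)$ vanishes on $X$. It is at least $d$ somewhere in $D$, since the balls of radius $d-1$ around $X$ cannot cover $D$. Along a path it changes by at most $1$ per step, so it takes the value $d$. ∎

**Corollary 3.1.** In Theorem 3.1, suppose also that $W$ is connected and every $A_i\ge2$. Then $W$ contains a UEP code whose minimum distance at level $i$ is exactly $d_i$ for every $i$.

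**Proof:** Identify $\mathcal A_i$ with $\{0,\dots,A_i-1\}$, and let $e_i$ be the $i$-th unit vector. Encode the zero message by any word of $W$, and then encode $e_m,\dots,e_1$ in that order, as follows.

When $e_i$ is reached, every earlier message first differs from it in position $i$. Hence the set $X$ of earlier codewords satisfies $|X|\,V(n,d_i-1)\le S<|W|$. By Lemma 3.1, choose $C(e_i)\in W$ at distance exactly $d_i$ from $X$.

The resulting partial code attains equality in (1) at every level. Complete it by Theorem 3.1. ∎

### C. Intersection Bound for Two-level Protection

The following construction is from [4]. Taking $M$ as large as possible gives [4, Theorem 3.2].

**Theorem 3.2.** Let $1\le d_B<d_A\le n$, and put $V_A=V(n,d_A-1)$ and $V_B=V(n,d_B-1)$. Let $D_1,\dots,D_M\subset\mathbb F_2^n$, with $M\ge1$, be connected sets at pairwise distance at least $d_A$, each of size greater than $(B-1)V_B$. Set

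$$I=BV_A-(B-1)T(n,d_B,d_A-1),\qquad x=\frac{2^n-MI-(B-1)V_B}{BV_A}.$$

Then there is an $(n,A,B,d_A,d_B)$-UEP code with $A\ge M+\max\{x,0\}$.

**Proof:** By Lemma 3.1, choose $B$ words in each $D_k$, each after the first at distance exactly $d_B$ from the set of its predecessors. These words encode $M$ values of the first message component.

Within one $D_k$, each word after the first adds at most $V_A-T(n,d_B,d_A-1)$ new points to the union of the balls of radius $d_A-1$. That union therefore has at most $I$ points. The set $W$ of words outside all $MB$ balls satisfies $|W|\ge2^n-MI$.

If $x>0$, then $(\lceil x\rceil-1)BV_A+(B-1)V_B<|W|$. Theorem 3.1 thus encodes $\lceil x\rceil$ further values in $W$, at distance at least $d_A$ from all the earlier words. ∎

## IV. Comparison with Time-sharing

### A. The Time-sharing Benchmark

A TS code splits the length as $n=n_A+n_B$ and uses codes of distances $d_A$ and $d_B$ on the two parts. The benchmark in [4] gives these codes the improved GV sizes $G(n_A,d_A)$ and $G(n_B,d_B)$, where

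$$G(\ell,d)=\frac{2^\ell-T(\ell,d,d-1)}{V(\ell,d-1)-T(\ell,d,d-1)}\ \ge\ \frac{2^\ell}{V(\ell,d-1)}.$$

**Lemma 4.1.** If $1\le d\le \ell/2$, then $\lceil G(\ell,d)\rceil\le 3\cdot2^\ell/V(\ell,d-1)$.

**Proof:** Take two words of weight $d$ with disjoint supports. Their balls of radius $d-1$ are disjoint, and each meets $\mathrm{Ball}(0,d-1)$ in $T(\ell,d,d-1)$ points. Thus $2T(\ell,d,d-1)\le V(\ell,d-1)$, and so $G(\ell,d)\le2\cdot 2^{\ell}/V(\ell,d-1)$. Rounding up adds at most $1\le 2^\ell/V(\ell,d-1)$. ∎

### B. Asymptotic Rate Gain

We use the standard estimate [9, Ch. 10]

$$\log_2V(\ell,r)=\ell\,h(r/\ell)+O(\log \ell),\qquad 0\le r\le \ell/2. \tag{3}$$

**Theorem 4.1.** Fix $0<\alpha<1$ and $0<\beta_B\le\beta_A\le\alpha/2$ with $\beta_B\le(1-\alpha)/2$. Suppose that

$$\Delta:=\alpha h\Big(\frac{\beta_A}{\alpha}\Big)+(1-\alpha)h\Big(\frac{\beta_B}{1-\alpha}\Big)-h(\beta_A)>0,$$

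and fix $1<\gamma<2^\Delta$. Let $n$ be sufficiently large in terms of these constants, with $n_A=\alpha n$, $n_B=n-n_A$, $d_A=\beta_An$ and $d_B=\beta_Bn$ integers. Put $A^{TS}=\lceil G(n_A,d_A)\rceil$.

Then, for every positive integer $B\le\lceil G(n_B,d_B)\rceil$, there is an $(n,A,B,d_A,d_B)$-UEP code with $A>\gamma^nA^{TS}$. It can be chosen to protect both components at distance at least $d_A$.

**Proof:** Let $Q=2^n/(B\,V(n,d_A-1))$ and $A=\lfloor Q\rfloor$. By Lemma 4.1 and (3),

$$\frac{Q}{A^{TS}}\ge\frac{V(n_A,d_A-1)\,V(n_B,d_B-1)}{9\,V(n,d_A-1)}=2^{n\Delta+o(n)}.$$

For large $n$ this exceeds $2\gamma^n$, so $A>\gamma^nA^{TS}$. Since $(AB-1)V(n,d_A-1)<2^n$, Theorem 3.1 with $m=1$ gives $AB$ words at pairwise distance at least $d_A$. Assign them bijectively to the messages. ∎

**Remark 4.1.** The length allocation in [4] satisfies $B-1<2^{n_B}/V(n_B,d_B-1)$, and hence $B\le\lceil G(n_B,d_B)\rceil$. Taking $\alpha$ to be the ratio $\alpha^*$ defined there gives [4, Theorem 4.1]. The proof uses only the case $m=1$, so under this entropy condition an ordinary GV code already achieves the gain. As in [4], the comparison is with TS codes of GV size, not with optimal TS codes.

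## V. Conclusion

The multi-level GV bound of [4] follows from classifying the other messages by the first position in which they differ from the one being encoded. Above the threshold (2), every partial code can be completed. When the ambient set is connected and every message set has at least two elements, this also makes the prescribed distances exactly attainable.
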